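# Exceptional thresholds for the Kotz approximation of $W_p$ scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a $W_p$ scale mixture with radius in the Gumbel max-domain of attraction, conditioned on the exact value of a large subvector. It has been stated to have a Kotz limit whenever the density $g$ of $W_p$ is regularly varying at 1 with index $\alpha-1$ and is bounded by a power elsewhere. We determine the densities for which this is true. It is true for $\alpha>1$ and false for $\alpha<1$, a range which includes bivariate elliptical vectors.

For $g(1-t)\sim c\,t^{\alpha-1}$ with $\alpha<1$ we find how much can be saved. Among radii with prescribed tail asymptotics, the largest Kolmogorov error that can persist along a set $E$ of thresholds is exactly $1/(1+\theta(E))$, where $\theta(E)$ is a one-sided Riesz capacity per unit length. For the same densities we obtain the shortest admissible conditioning windows under a regular bound on the tail remainder. For Kotz Type III tails with a polynomial remainder we also obtain the largest Hausdorff dimension of the set of $\lambda$ for which the approximation fails along the thresholds $\lambda n$.

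## 1 Introduction

Let $(X,Y)=R(\cos\Theta,\sin\Theta)$, where $\Theta$ is uniform on $(0,2\pi)$ and independent of $R>0$. If $\mathbf P\{R>u\}=e^{-u^2/2}$, then $Y$ is standard Gaussian and independent of $X$. Suppose only that $\mathbf P\{R>u\}\sim e^{-u^2/2}$. By Berman (1983), $Y$ given $X>u$ is still asymptotically standard Gaussian.

Hashorva (2009), referring to Berman (1983) and Hashorva (2006), states the same for $Y$ given $X=u$. His Theorem 3.1(a) extends this statement to $W_p$ scale mixtures, to every radius in the Gumbel max-domain of attraction, and to every sequence of thresholds. The limit is a Kotz distribution.

Conditioning on an exceedance is by now well understood for polar models, see Fougères and Soulier (2010) and Barbe and Seifert (2013). Conditioning on an exact value underlies the model of Heffernan and Tawn (2004). Its general relation to the exceedance formulation of Heffernan and Resnick (2007) is studied by Resnick and Zeber (2014).

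We ask how far the conditioning in the Kotz approximation can be sharpened. Let $\alpha-1$ be the index at 1 of the density $g$ of $W_p$. For the vector $(X,Y)$ above, $\alpha=1/2$. Our results are the following.

a) We give a necessary and sufficient condition on $g$ for Hashorva's Theorem 3.1(a) to hold. It fails whenever $\alpha<1$. For instance, $Y$ given $X=n$ can tend to 0 in probability although $R$ has a positive $C^\infty$ density and $e^{u^2/2}\mathbf P\{R>u\}\to1$ at any prescribed rate.

b) For $g(1-t)\sim c\,t^{\alpha-1}$ with $\alpha<1$, we compute the largest error that can persist along an arbitrary set of thresholds. This is the main result, Theorem 3.2. Similar formulas hold in the Weibull case and, if $g$ is continuous and bounded near 0, in the Fréchet case.

c) For the same densities, in the Gumbel case, we determine what a bound on the tail remainder restores. As an illustration, let $\mathbf P\{R>u\}=e^{-u^2/2}(1+O(u^{-\rho}))$ with $\rho>0$, and let $\Delta(u)=o(1/u)$. The Gaussian approximation given $u<X\le u+\Delta(u)$ holds for all such $R$ exactly when $u^{1+2\rho}\Delta(u)\to\infty$. Given $X=\lambda n$, it can fail for almost every $\lambda$ if $\rho\le1$. If $\rho>1$, the largest possible Hausdorff dimension of the set of such $\lambda$ is $(3+\rho)/(2+2\rho)$.

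Several tools are borrowed. The behaviour of Riesz potentials under weak convergence, and the comparison of capacity with Hausdorff content, are classical (Landkof (1972)). Capacity per unit volume is the central quantity in the homogenisation of perforated domains, see Rauch and Taylor (1975), Cioranescu and Murat (1982) and, for fractional kernels, Caffarelli and Mellet (2008). The dimension formula is of Jarník–Besicovitch type, and its lower bound uses the mass transference principle. We know of no earlier description of the thresholds at which the Kotz or Gaussian approximation fails.

The paper is arranged as follows. Section 2 fixes the notation, and Section 3 contains the main results. Section 4 treats regularly varying tails, and Section 5 treats tails with a remainder bound. All proofs are in Section 6.

## 2 Preliminaries

Split $\{1,\dots,d\}$ into non-empty sets $I$ and $J$. A $W_p$ scale mixture, $p\in(0,\infty)$, is a vector $\boldsymbol X=A\boldsymbol S$ with
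$$\boldsymbol S_I=R(1-W_p^p)^{1/p}\boldsymbol U_I,\qquad \boldsymbol S_J=RW_p\boldsymbol U_J .$$
Here $R>0$ has distribution function $F$, and $W_p\in(0,1)$ has density $g$. The vectors $\boldsymbol U_I,\boldsymbol U_J$ have length 1 in given norms, and $R,W_p,\boldsymbol U_I,\boldsymbol U_J$ are independent. We assume that $A_{JI}=0$ and that $A_{II},A_{JJ}$ are invertible.

The variable $T:=RW_p=\|A_{JJ}^{-1}\boldsymbol X_J\|$ has density
$$f_T(u)=\int_{(u,\infty)}g(u/r)\,r^{-1}\,dF(r).$$
Given $T=u$, the law of $R$ is
$$g(u/r)\,r^{-1}\,dF(r)/f_T(u),\qquad r>u. \tag{2.1}$$
Let $R_u$ be distributed as $(R^p-u^p)^{1/p}$ under (2.1), independently of $\boldsymbol U_I$. As in Theorem 2.2 of Hashorva (2009),
$$(\boldsymbol X_I\mid \boldsymbol X_J=\boldsymbol a_J)\overset d=A_{II}R_u\boldsymbol U_I+A_{IJ}A_{JJ}^{-1}\boldsymbol a_J,\qquad u=\|A_{JJ}^{-1}\boldsymbol a_J\|. \tag{2.2}$$
So it suffices to study $R_u$. On the Lebesgue null set where $f_T(u)=\infty$ we put $R_u=0$.

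We use two assumptions on $g$. The first is that of Hashorva (2009).

*G1.* The density $g$ is positive, and $t\mapsto g(1-t)$ is regularly varying at 0 with index $\alpha-1$, $\alpha>0$. On each interval $(0,b)$, $b<1$, $g(x)$ is bounded by a multiple of some real power of $x$.

*G2.* G1 holds with $\alpha\in(0,1)$, and $g(1-t)\sim c_g t^{\alpha-1}$ as $t\downarrow0$ for some $c_g\in(0,\infty)$.

To prescribe the radial tail, fix a continuous distribution function $F_0$ with $F_0(0)=0$ which is strictly increasing up to its endpoint $x_F\le\infty$. Put
$$\phi:=-\ln\overline F_0,\qquad V:=\phi^{-1}.$$
We assume the von Mises condition: for large $s$, $V$ is twice differentiable with $V'>0$, and
$$V''(s)/V'(s)\to\xi\in\mathbb R,\qquad s\to\infty. \tag{2.3}$$
Let $\mathcal F$ be the class of distribution functions $F$ on $(0,x_F)$ with $\overline F(u)\sim\overline F_0(u)$ as $u\uparrow x_F$.

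If $\xi=0$, each $F\in\mathcal F$ is in the Gumbel max-domain of attraction with scaling function $w:=\phi'$. Every radial distribution in that domain belongs to such a class (Balkema and de Haan (1972)).

We call $F$ *smooth* if it has a positive $C^\infty$ density on $(0,x_F)$. A *threshold set* is a set $E\subset(0,x_F)$ with $\sup E=x_F$. Closedness of $E$ is understood relative to $(0,x_F)$.

**Definition 2.1.** Let $\alpha\in(0,1)$. For a measure $\nu$ on $\mathbb R$ and $B\subset\mathbb R$ set
$$G\nu(x):=\frac1{\Gamma(\alpha)}\int_{(x,\infty)}(y-x)^{\alpha-1}\,d\nu(y),\qquad \operatorname{Cap}(B):=\inf\{\nu(\mathbb R):G\nu\ge1\text{ on }B\}.$$
The *capacity density* of a threshold set $E$ is
$$\theta(E):=\sup_{\ell>0}\ \limsup_{s\to\infty}\frac{\operatorname{Cap}(\phi(E)\cap[s,s+\ell])}{\ell}\in[0,\infty].$$

The kernel is the potential density of the $\alpha$-stable subordinator. An interval of length $\ell$ has capacity $\ell^{1-\alpha}/\Gamma(2-\alpha)$, see Lemma 6.1. Hence $\theta((0,x_F))=\infty$, while countable threshold sets have $\theta=0$.

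## 3 Kotz Approximation and Capacity

In this section $\xi=0$. Put $h_u:=(u^{1-p}w(u))^{1/p}$. Let $\mathcal R>0$ be such that $\mathcal R^p$ is Gamma distributed with shape $\alpha$ and rate $1/p$. Define
$$d_F(u):=\sup_x\bigl|\mathbf P\{h_uR_u\le x\}-\mathbf P\{\mathcal R\le x\}\bigr|. \tag{3.1}$$
By (2.2), the Kotz approximation along thresholds $u_n\to x_F$ is equivalent to $d_F(u_n)\to0$. Theorem 3.1(a) of Hashorva (2009) asserts this under G1 for all $F\in\mathcal F$ and all such sequences.

**Theorem 3.1.** *Assume G1.*

*a) For $F\in\mathcal F$ and $x>0$, as $u\uparrow x_F$,*
$$\mathbf P\{h_uR_u>x\}=(1-d_F(u))\,\mathbf P\{\mathcal R>x\}+o(1),\qquad d_F(u)=1-\frac{w(u)\mathbf P\{T>u\}}{f_T(u)}+o(1).$$
*If $F$ has a density which is $O(F_0')$ near $x_F$, then $d_F(u)\to0$.*

*b) We have $d_F(u)\to0$ for every $F\in\mathcal F$ if and only if*
$$\limsup_{t\downarrow0}\ \sup_{0<t'\le t}\frac{g(1-t')}{g(1-t)}<\infty. \tag{3.2}$$

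By part a), the approximation can fail only through an atom at the origin in the limit, and $d_F$ measures the weight of that atom.

Condition (3.2) holds for $\alpha>1$ by Potter's bounds, and it fails for $\alpha<1$. For $\alpha=1$ it holds if $g$ has a finite positive limit at 1, and it fails if $g$ is unbounded there.

Our main result gives the exact extent of the failure.

**Theorem 3.2.** *Assume G2. For every threshold set $E$,*
$$\max_{F\in\mathcal F}\ \liminf_{u\uparrow x_F,\ u\in E}d_F(u)=\frac1{1+\theta(E)}. \tag{3.3}$$
*If $E$ is closed and $F_0$ is smooth, the maximum is attained by a smooth $F$.*

Call $E$ *exceptional* for $F$ if the lower limit in (3.3) is positive, that is, if the approximation fails along every sequence in $E$ tending to $x_F$. Then $E$ is exceptional for some $F\in\mathcal F$ exactly when $\theta(E)<\infty$. A complete collapse, $h_uR_u\to0$ in probability along $E$, is possible exactly when $\theta(E)=0$.

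**Corollary 3.3.** *Assume G2 and let $F_0$ be smooth. Let $u_n\uparrow x_F$, and let $\varepsilon_0$ be any positive non-increasing function on $(0,x_F)$. There is a smooth $F\in\mathcal F$ with $\overline F=\overline F_0\,(1+O(\varepsilon_0))$ such that $h_{u_n}R_{u_n}\to0$ in probability.*

**Remark 3.4.** (a) The gap in Hashorva (2009) is the case $z=0$ of his Lemma 6.1(c). There $x^{\alpha-1}$ is integrated against weakly convergent measures, and this function is unbounded at 0 when $\alpha<1$.

(b) Our examples do not contradict the limit theorems for exceedances, which average over thresholds. The failure does persist for suitable events of positive probability, see Theorem 5.1 c).

(c) For $\alpha=1$, and for $\alpha<1$ without G2, Theorem 3.1 decides whether failure occurs. We do not describe the exceptional sets in those cases.

**Example 1.** [Bivariate spherical vectors] Here $p=2$ and $g(x)=2/(\pi\sqrt{1-x^2})$, so G2 holds with $\alpha=1/2$. For $\overline F_0(u)=e^{-u^2/2}$ we have $h_u=1$. Corollary 3.3 gives the vector $(X,Y)$ announced in the Introduction. Its density is positive and $C^\infty$ away from the origin, and (2.1) gives the ordinary conditional density on the line $x=u$.

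**Example 2.** [Every error level occurs] For $b>0$ let
$$\phi(E)=\bigcup_{j\ge2}\bigl[\ln j,\ \ln j+(b/j)^{1/(1-\alpha)}\bigr].$$
Then $\theta(E)=b/\Gamma(2-\alpha)$. In the setting of Example 1, $E$ consists of short intervals starting at the points $\sqrt{2\ln j}$. The largest error that can persist along $E$ is $\sqrt\pi/(\sqrt\pi+2b)$.

## 4 Regularly Varying Radial Tails

Let $\gamma>0$. We keep definition (3.1), with the normalisations and limits of Theorem 4.1(a), (c) in Hashorva (2009).

In the *Weibull case*, $\xi=-1/\gamma$ and $x_F=1$. We set
$$h_u:=(p(1-u))^{-1/p},\qquad \mathcal R^p\sim Beta(\alpha,\gamma),\qquad \beta:=\frac{\Gamma(\alpha+\gamma)}{\gamma^\alpha\Gamma(\gamma)}.$$

In the *Fréchet case*, $\xi=1/\gamma$, and we assume that $g$ is continuous on $(0,1)$ and bounded near 0. Let $Z>1$ have density proportional to $g(1/z)z^{-\gamma-2}$. We set
$$h_u:=1/u,\qquad \mathcal R:=(Z^p-1)^{1/p},\qquad \beta:=\frac{c_g\Gamma(\alpha)}{\gamma^\alpha\,\mathbf E W_p^\gamma}.$$

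**Theorem 4.1.** *Assume G2. In both cases Theorem 3.2 holds with the right-hand side of (3.3) replaced by $\beta/(\beta+\theta(E))$, and Corollary 3.3 holds unchanged.*

In particular, those two limit theorems also need a further assumption when $\alpha<1$.

## 5 Radial Tails with a Remainder Bound

We return to $\xi=0$. A *rate* is a non-increasing function $\varepsilon:(0,\infty)\to(0,1]$ with $\varepsilon(s)\to0$ and $\varepsilon(s-1)=O(\varepsilon(s))$ as $s\to\infty$. Let $\mathcal F_\varepsilon$ consist of all $F\in\mathcal F$ with
$$\overline F(u)=\overline F_0(u)\bigl(1+O(\varepsilon(\phi(u)))\bigr).$$

**Theorem 5.1.** *Assume G2 and let $\varepsilon$ be a rate.*

*a) A threshold set $E$ is exceptional for some $F\in\mathcal F_\varepsilon$ if and only if*
$$\operatorname{Cap}\bigl(\phi(E)\cap[s,s+\varepsilon(s)]\bigr)=O(\varepsilon(s)),\qquad s\to\infty. \tag{5.1}$$
*If $E$ is closed and $F_0$ is smooth, $F$ can be taken smooth.*

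*b) For such $E$, the outer Lebesgue measure of $\phi(E)\cap[s,s+1]$ is $O(\varepsilon(s)^{\alpha/(1-\alpha)})$. This order is attained.*

*c) Let $\ell(s)\in(0,1]$. Conditionally on $s<\phi(T)\le s+\ell(s)$, the variable $h_{V(s)}(R^p-T^p)^{1/p}$ converges in distribution to $\mathcal R$ for every $F\in\mathcal F_\varepsilon$ if and only if*
$$\ell(s)^{1-\alpha}/\varepsilon(s)\to\infty. \tag{5.2}$$

As an application, condition on $\boldsymbol X_J=n\boldsymbol a_J$, so that the thresholds are $\lambda n$ with $\lambda=\|A_{JJ}^{-1}\boldsymbol a_J\|$. Consider the Kotz Type III tails
$$\overline F(u)=c_0u^{c_1}\exp(-c_2u^\delta)\,(1+O(u^{-\rho})),\qquad u\to\infty, \tag{5.3}$$
with fixed $c_0,c_2,\delta,\rho>0$ and $c_1\in\mathbb R$. Put
$$L_F:=\{\lambda>0:\ d_F(\lambda n)\not\to0\text{ as }n\to\infty\}.$$

**Theorem 5.2.** *Assume G2.*

*a) If $\rho\le(1-\alpha)/\alpha$, there is a smooth $F$ satisfying (5.3) for which $L_F$ contains almost every $\lambda>0$.*

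*b) If $\rho>(1-\alpha)/\alpha$, every $F$ satisfying (5.3) has*
$$\dim_H L_F\le\frac{1+\delta+\rho}{\delta+\rho/(1-\alpha)}<1 .$$
*The dimension bound is attained by a smooth $F$.*

**Example 3.** [Integer radius] Assume G2. Let $R=\lceil R_0\rceil$, where $\mathbf P\{R_0>u\}=\exp(-u^\delta)$ and $0<\delta<1$. The Kotz approximation holds along $\lambda n$ exactly when
$$n^{\chi}\bigl(\lfloor\lambda n\rfloor+1-\lambda n\bigr)\to\infty,\qquad \chi:=(1-\delta)\alpha/(1-\alpha). \tag{5.4}$$
This is true for every rational $\lambda$. If $\chi\le1$, it is false for every irrational $\lambda$, because the continued fraction convergents above $\lambda$ give $0<m-\lambda n<1/n$ infinitely often. So for a bivariate spherical vector with this radius, the Gaussian approximation holds along $n$ and fails along $n\sqrt2$.

## 6 Proofs

Three lemmas precede the proofs of the theorems. The letter $C$ denotes positive constants that may change. The uniform convergence theorem, Potter's bounds and Karamata's theorem are used as in Bingham et al. (1987), Section 1.5. The Hausdorff content $\mathcal H^t_\infty(B)$ is the infimum of $\sum_i(\operatorname{diam}B_i)^t$ over countable covers of $B$.

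**Lemma 6.1.** *Let $\alpha\in(0,1)$.*

*a) $\operatorname{Cap}$ is monotone, translation invariant and countably subadditive, and $\operatorname{Cap}([0,\ell])=\ell^{1-\alpha}/\Gamma(2-\alpha)$.*

*b) For $t\in(1-\alpha,1]$ we have $\mathcal H^t_\infty(B)\le C\operatorname{Cap}(B)^{t/(1-\alpha)}$, with $C$ depending only on $\alpha$ and $t$.*

*Proof.* a) Monotonicity and invariance are clear, and subadditivity follows by adding measures. For $\ell'>\ell$ let $\nu$ have density $(\ell'-y)^{-\alpha}/\Gamma(1-\alpha)$ on $(0,\ell')$. The Beta integral gives $G\nu=1$ on $[0,\ell]$. Letting $\ell'\downarrow\ell$ proves the upper bound.

For the lower bound put $\check G\sigma(y):=\Gamma(\alpha)^{-1}\int_{x<y}(y-x)^{\alpha-1}d\sigma(x)$. Since $\int G\nu\,d\sigma=\int\check G\sigma\,d\nu$, every finite non-zero measure $\sigma$ carried by $B$ satisfies
$$\operatorname{Cap}(B)\ge\sigma(\mathbb R)/\sup\check G\sigma. \tag{6.1}$$
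The measure with density $x^{-\alpha}/\Gamma(1-\alpha)$ on $(0,\ell)$ has $\check G\sigma\le1$ and mass $\ell^{1-\alpha}/\Gamma(2-\alpha)$.

b) This is the classical covering argument. Let $G\nu\ge1$ on $B\neq\emptyset$, with $M:=\nu(\mathbb R)<\infty$. Define $r_0$ by $Mr_0^{\alpha-1}=\Gamma(\alpha)/2$. For $x\in B$,
$$\int_{(x,x+r_0]}(y-x)^{\alpha-1}d\nu(y)\ge\Gamma(\alpha)-Mr_0^{\alpha-1}=Mr_0^{\alpha-1}.$$
If $\nu(x,x+r]\le bM(r/r_0)^t$ for all $r\le r_0$, this integral is at most $bMr_0^{\alpha-1}\sum_{i\ge0}2^{(i+1)(1-\alpha)-it}$. That is impossible for a small enough $b=b(\alpha,t)>0$.

So each $x\in B$ has a radius $r_x\le r_0$ with $r_x^t\le r_0^t\,\nu[x-r_x,x+r_x]/(bM)$. By Vitali's covering lemma, the fivefold enlargements of a disjoint family of these intervals cover $B$. Hence $\mathcal H^t_\infty(B)\le10^tr_0^t/b=CM^{t/(1-\alpha)}$. $\Box$

We now pass to the variable $s=\phi(u)$ and treat the three cases together, with $\beta:=1$ if $\xi=0$. For $F\in\mathcal F$ define
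$$\mu(dy):=e^y\,\mathbf P\{\phi(R)\in dy\},\qquad \zeta(y):=e^y\,\mathbf P\{\phi(R)>y\}-1.$$
Then $\zeta(y)\to0$, and integration by parts gives
$$\mu(s,s+t]=t+\zeta(s)-\zeta(s+t)+\int_s^{s+t}\zeta(y)\,dy. \tag{6.2}$$
Further put
$$v=v(s):=\frac{V(s)}{V'(s)}=uw(u),\qquad z_s(t):=\frac{V(s+t)}{V(s)}-1,\qquad k(z):=\frac{g(1/(1+z))}{1+z}.$$
Define $a$, $K$ and $\psi$ by the table, in which $\mathrm B$ is the Beta function.

| $\xi$ | $a(s)$ | $K(t)$ | $\psi(t)^p$ |
|---|---|---|---|
| $0$ | $\Gamma(\alpha)k(1/v)$ | $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ | $pt$ |
| $-1/\gamma$ | $\gamma^\alpha\mathrm B(\alpha,\gamma)k(1/v)$ | $(1-e^{-t/\gamma})^{\alpha-1}e^{-t}/(\gamma\mathrm B(\alpha,\gamma))$ | $1-e^{-t/\gamma}$ |
| $1/\gamma$ | $\gamma\,\mathbf EW_p^\gamma$ | $g(e^{-t/\gamma})e^{-t-t/\gamma}/(\gamma\,\mathbf EW_p^\gamma)$ | $e^{pt/\gamma}-1$ |

In each row $K$ is a positive continuous probability density on $(0,\infty)$. If $Y_\infty$ has density $K$, then $\psi(Y_\infty)\overset d=\mathcal R$. Set $\overline K(t):=\int_t^\infty K$ and
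$$K_s(t):=\frac{e^{-t}k(z_s(t))}{a(s)},\qquad D(s):=\int_{(s,\infty)}K_s(y-s)\,d\mu(y).$$
Since $g(u/r)/r=k(r/u-1)/u$, we have
$$f_T(u)=u^{-1}e^{-s}a(s)D(s). \tag{6.3}$$

**Lemma 6.2.** *Assume G1, together with the conventions of Section 4 if $\xi\ne0$. Let $F\in\mathcal F$. For every $\eta>0$,*
$$\int_{(s+\eta,\infty)}K_s(y-s)\,d\mu(y)\to\overline K(\eta),\qquad s\to\infty. \tag{6.4}$$
*Consequently $\liminf_{s\to\infty} D(s)\ge1$ and, for $x>0$,*
$$\mathbf P\{h_uR_u>x\}=\frac{\mathbf P\{\mathcal R>x\}+o(1)}{D(s)},\qquad d_F(u)=1-\frac1{D(s)}+o(1). \tag{6.5}$$
*Under G2, as $s\to\infty$ and $t\downarrow0$ jointly,*
$$K_s(t)\sim\beta\,t^{\alpha-1}/\Gamma(\alpha). \tag{6.6}$$

*Proof.* By (2.3), $V'(s+y)/V'(s)=e^{(\xi+o(1))y}$, with $o(1)$ uniform in $y\ge0$. Therefore
$$v\,z_s(t)=e^{o(1)t}\int_0^te^{\xi y}\,dy, \tag{6.7}$$
with $o(1)$ uniform in $t>0$. If $\xi\le0$, then $V(s)\ge\int_{s-L}^sV'\ge(1-o(1))LV'(s)$ for every $L$, so $v\to\infty$. If $\xi=1/\gamma$, l'Hôpital's rule gives $v\to\gamma$.

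It follows that $K_s\to K$ locally uniformly on $(0,\infty)$. For $\xi\le0$ this uses the regular variation of $k$ at 0, and for $\xi>0$ the continuity of $k$. Under G2 we have $k(z)\sim c_gz^{\alpha-1}$, and (6.7) gives (6.6).

We claim that, for large $s$,
$$K_s(t)\le Ce^{-t/2},\qquad t\ge1. \tag{6.8}$$
For $\xi<0$, the values $vz_s(t)$, $t\ge1$, stay in a compact subset of $(0,\infty)$. For $\xi>0$, $k$ is bounded on each half-line $[z_0,\infty)$, $z_0>0$. Either fact gives (6.8).

For $\xi=0$ it suffices, by (6.7), to find $q$ with $k(x/v)/k(1/v)\le Cx^q$ for $x\ge1/2$. Potter's bounds give this when $x/v\le z_0$, for a small fixed $z_0$. When $x/v>z_0$, G1 bounds $k(x/v)$ by a multiple of a power of $x$, and $1/k(1/v)\le v^\alpha\le(x/z_0)^\alpha$. This proves (6.8).

By (6.2), $\mu(s+\cdot)$ converges vaguely to Lebesgue measure, and $\mu(y,y+1]\le2$ for large $y$. Together with the local uniform convergence and (6.8), this proves (6.4). Letting $\eta\downarrow0$ gives $\liminf D\ge1$.

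Let $Y_s$ be distributed as $\phi(R)-s$ under (2.1), with $Y_s=0$ if $D(s)=\infty$. By (6.4) and monotonicity,
$$\mathbf P\{Y_s>t\}=(\overline K(t)+o(1))/D(s)$$
uniformly in $t\ge\eta$. For $t<\eta$, both $\mathbf P\{Y_s>t\}$ and $\mathbf P\{Y_\infty>t\}$ lie between $\overline K(\eta)/D(s)-o(1)$ and 1. So the Kolmogorov distance between $Y_s$ and $Y_\infty$ differs from $1-1/D(s)$ by at most $1-\overline K(\eta)+o(1)$. Here $\eta$ is arbitrary.

Finally, $h_uR_u\overset d=\psi_s(Y_s)$, where
$$\psi_s(t):=uh_u\bigl((1+z_s(t))^p-1\bigr)^{1/p}$$
is continuous and strictly increasing. By (6.7), $\psi_s\to\psi$ pointwise. In the Weibull case this uses $1-u=\int_s^\infty V'\sim\gamma/v$. As $\mathcal R$ has a continuous distribution function, (6.5) follows. $\Box$

The next lemma produces the smooth counterexamples. It cuts the axis into short cells and moves the mass of each cell to a nearly optimal position.

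**Lemma 6.3.** *Assume G2. Let $E$ be a threshold set and $B:=\phi(E)$. Let $\varepsilon:(0,\infty)\to(0,1]$ be non-increasing with limit 0, and suppose that*
$$b:=\limsup_{s\to\infty}\operatorname{Cap}(B\cap[s,s+\varepsilon(s)])/\varepsilon(s)<\infty.$$
*Then some $F\in\mathcal F$ satisfies*
$$\zeta(s)=O(\varepsilon(s-1)),\qquad \liminf_{s\to\infty,\ s\in B}D(s)\ge1+\beta/b,$$
*where $\beta/0=\infty$. If $E$ is closed and $F_0$ is smooth, $F$ can be taken smooth.*

*Proof.* Choose $s_1>1$ with $\varepsilon(s_1)\le1/3$. Put $\varepsilon_j:=\varepsilon(s_j)$ and $s_{j+1}:=s_j+\varepsilon_j$. Then $s_j\to\infty$. Set
$$B_j:=B\cap[s_j,s_{j+1}],\qquad m_j:=\operatorname{Cap}(B_j)+\varepsilon_j/j,\qquad O_j:=(s_j-\varepsilon_j,\ s_j+3\varepsilon_j).$$

Take a measure $\nu_j$ of mass less than $m_j$ with $G\nu_j>1$ on $B_j$. Discard its mass on $(-\infty,s_j]$, and move its mass beyond $s_j+2\varepsilon_j$ to that point. Neither step decreases $G\nu_j$ on $B_j$.

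The kernel is lower semicontinuous, so $\{G\nu_j>1\}$ is open. If $E$ is closed, then $B_j$ is compact. In that case we convolve $\nu_j$ with a $C^\infty$ probability density, narrow enough that $G\nu_j>1$ still holds on $B_j$ and the support stays in $O_j$.

In all cases, we then raise the mass of $\nu_j$ to $m_j$ by adding a $C^\infty$ density which is positive exactly on $O_j$. Let $\nu_0$ have mass $1-e^{-s_1}$ and a $C^\infty$ density positive exactly on $(0,s_1)$. Define $F$ by letting $\phi(R)$ have the law
$$\nu_0+\sum_{j\ge1}(e^{-s_j}-e^{-s_{j+1}})\,\nu_j/m_j .$$
The sum is locally finite, which gives the smoothness assertion.

For $s>s_1$,
$$|\mathbf P\{\phi(R)>s\}-e^{-s}|\le\sum_{j:\,s\in O_j}(e^{-s_j}-e^{-s_{j+1}}).$$
Each $j$ in this sum has $s_j>s-1$. Thus $\varepsilon_j\le\varepsilon':=\varepsilon(s-1)$ and $[s_j,s_{j+1}]\subset[s-3\varepsilon',s+2\varepsilon']$. The sum is therefore $O(\varepsilon'e^{-s})$, which is the bound on $\zeta$. In particular $F\in\mathcal F$.

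By construction $\mu\ge(1-o(1))(\varepsilon_j/m_j)\nu_j$ as $j\to\infty$. Fix $\eta>0$. By (6.6), uniformly in $x\in B_j$,
$$\int_{(x,x+\eta]}K_x(y-x)\,d\mu(y)\ge(\beta-o(1))\frac{\varepsilon_j}{m_j}G\nu_j(x)\ge(\beta-o(1))\frac{\varepsilon_j}{m_j}.$$
Since $\limsup m_j/\varepsilon_j\le b$, adding (6.4) and letting $\eta\downarrow0$ completes the proof. $\Box$

**Proof of Theorem 3.1.** a) The first relation follows from (6.5). For the second, let $k_1(z):=\mathbf P\{W_p>1/(1+z)\}$. This function is bounded and increasing, and $k_1(z)\sim zk(z)/\alpha$ as $z\downarrow0$ by Karamata's theorem. We have
$$\mathbf P\{T>u\}=\int_{(s,\infty)}k_1(z_s(y-s))\,e^{-y}\,d\mu(y).$$
The proof of (6.4) applies with $k_1$ and $\alpha+1$ in place of $k$ and $\alpha$. By monotonicity, the interval $(s,s+\eta]$, $\eta\le1$, contributes at most $C(\eta+o(1))e^{-s}k_1(1/v)$. Hence
$$\mathbf P\{T>u\}\sim\Gamma(\alpha+1)e^{-s}k_1(1/v)\sim e^{-s}a(s)/v,$$
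a known formula (cf. Fougères and Soulier (2010), Proposition 6). With (6.3) it gives $w(u)\mathbf P\{T>u\}/f_T(u)=(1+o(1))/D(s)$, and (6.5) yields the second relation.

If $F$ has a density which is $O(F_0')$, then $\mu$ has an eventually bounded density. Potter's bounds and (6.7) give $K_s(t)\le Ct^{\alpha/2-1}$ on $(0,1]$. So $(s,s+\eta]$ contributes at most $C\eta^{\alpha/2}$ to $D(s)$, and $D(s)\to1$ by (6.4).

b) Condition (3.2) is equivalent to $\limsup_{z\downarrow0}\sup_{z'\le z}k(z')/k(z)<\infty$. If it holds, then $K_s(t)\le CK_s(1)\le C$ on $(0,1]$ for large $s$. Thus $D(s)\to1$ by (6.2) and (6.4).

If it fails, there are $0<z_n'\le z_n\to0$ with $M_n:=k(z_n')/k(z_n)\to\infty$. The function $s\mapsto z_s(1)$ is positive and continuous, and it tends to 0. So for large $n$ we can write $z_n=z_{s_n}(1)$ and $z'_n=z_{s_n}(t_n)$, with $s_n\to\infty$ and $t_n\in(0,1]$. Pass to a subsequence with $\sum M_n^{-1/2}<1$.

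Add to $F_0$ an atom of mass $M_n^{-1/2}e^{-s_n-t_n}$ at each point $V(s_n+t_n)$, and remove the same total mass from an initial interval. The resulting $F$ is in $\mathcal F$, and
$$D(s_n)\ge M_n^{-1/2}K_{s_n}(t_n)\ge M_n^{1/2}K_{s_n}(1)\to\infty .$$
Hence $d_F(V(s_n))\to1$. $\Box$

**Proof of Theorems 3.2 and 4.1 and Corollary 3.3.** Write $B=\phi(E)$ and $\theta=\theta(E)$. By (6.5), we must show that the maximum over $\mathcal F$ of $\liminf_{s\in B}D(s)$ is $1+\beta/\theta$.

Suppose that $\liminf_{s\in B}D(s)>1+b$ for some $b>0$. Fix $\ell>0$ and $\beta'>\beta$. For small $\eta$ and large $x\in B$, (6.4) and (6.6) give
$$\frac{\beta'}{\Gamma(\alpha)}\int_{(x,x+\eta]}(y-x)^{\alpha-1}d\mu(y)\ge b.$$
Thus, for large $s$, the restriction of $(\beta'/b)\mu$ to $(s,s+\ell+\eta]$ has potential at least 1 on $B\cap[s,s+\ell]$. By (6.2),
$$\limsup_{s\to\infty}\operatorname{Cap}(B\cap[s,s+\ell])\le\beta'(\ell+\eta)/b.$$
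Letting $\eta\downarrow0$ and then $\beta'\downarrow\beta$ gives $\theta\le\beta/b$. This proves the upper bound.

If $\theta=\infty$, the bound is attained by $F_0$. Otherwise choose a strictly increasing sequence $t_i\to\infty$ such that
$$\operatorname{Cap}(B\cap[s,s+1/i])\le(\theta+1/i)/i,\qquad s\ge t_i .$$
Let $\varepsilon=1/i$ on $[t_i,t_{i+1})$ and $\varepsilon=1$ before $t_1$. Lemma 6.3 applies with $b\le\theta$ and gives the required $F$.

For the corollary, $E=\{u_n\}$ is closed, and every subset of $\phi(E)$ has capacity 0. Apply Lemma 6.3 with $\varepsilon(s)=\min\{1,1/s,\varepsilon_0(V(s+1))\}$ and $b=0$. $\Box$

**Proof of Theorem 5.1.** Let $F\in\mathcal F_\varepsilon$. By (6.2), for large $s$,
$$\mu(s,s+t]\le Ct,\qquad t\ge\varepsilon(s). \tag{6.9}$$
By (6.6), (6.9) and a dyadic decomposition, the interval $(s+\varepsilon(s),s+\eta]$ contributes at most $C\eta^\alpha$ to $D(s)$ for small $\eta$. With (6.4) and (6.6) we obtain
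$$D(s)=1+(1+o(1))N(s)+o(1),\qquad N(s):=\frac1{\Gamma(\alpha)}\int_{(s,s+\varepsilon(s)]}(y-s)^{\alpha-1}d\mu(y). \tag{6.10}$$

a) Let $E$ be exceptional for $F$. By (6.5) and (6.10), there is $b>0$ with $N(x)\ge b$ for all large $x\in\phi(E)$. Since $\varepsilon$ is non-increasing, the restriction of $\mu/b$ to $(s,s+2\varepsilon(s)]$ has potential at least 1 on $\phi(E)\cap[s,s+\varepsilon(s)]$. Its mass is $O(\varepsilon(s))$ by (6.9), which proves (5.1). The converse is Lemma 6.3.

b) A rate varies by a bounded factor on intervals of bounded length. So $[s,s+1]$ is covered by $O(1/\varepsilon(s))$ intervals $[s',s'+\varepsilon(s')]$ with $s'\ge s$. By (5.1) and Lemma 6.1 b) with $t=1$, each meets $\phi(E)$ in outer measure $O(\varepsilon(s)^{1/(1-\alpha)})$. This gives the bound.

For sharpness let $s_1=1$ and $s_{j+1}=s_j+\varepsilon(s_j)$, and take $\phi(E)=\bigcup_j[s_j,s_j+\varepsilon(s_j)^{1/(1-\alpha)}]$. Its measure in $[s,s+1]$ has the stated order. Each $[s,s+\varepsilon(s)]$ meets boundedly many of these intervals, so (5.1) follows from Lemma 6.1 a).

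c) By (6.3), $\phi(T)$ has density $m(s)D(s)$ for large $s$, where $m(s):=e^{-s}a(s)/v(s)$. Uniformly for $t\in[0,1]$, both $V(s+t)/V(s)$ and $v(s+t)/v(s)$ tend to 1. Hence $h_{V(s+t)}/h_{V(s)}\to1$ and $m(s+t)/m(s)\to e^{-t}$.

Write $\ell=\ell(s)$ and $\varepsilon=\varepsilon(s)$. By (6.5), the conditional probability that the normalised variable exceeds $x>0$ is
$$\bigl(\mathbf P\{\mathcal R>x\}+o(1)\bigr)\int_s^{s+\ell}m\Big/\int_s^{s+\ell}mD .$$
By (6.10), convergence to $\mathcal R$ is therefore equivalent to $\ell^{-1}\int_s^{s+\ell}N\to0$. Fubini's theorem and (6.9) give
$$\frac1\ell\int_s^{s+\ell}N\le\frac C\ell\min(\ell,\varepsilon)^\alpha\,\mu(s,s+\ell+\varepsilon]\le C\bigl(\varepsilon^\alpha+\varepsilon\ell^{\alpha-1}\bigr).$$
So (5.2) is sufficient.

If (5.2) fails, choose $s_n$ with $s_{n+1}>s_n+3$ and $\ell(s_n)^{1-\alpha}\le C\varepsilon(s_n)$. The set $\phi(E)=\bigcup_n[s_n,s_n+\ell(s_n)]$ satisfies (5.1) by Lemma 6.1 a). By part a), for some $F\in\mathcal F_\varepsilon$ the function $N$ is eventually bounded away from 0 on this set. For that $F$ the convergence fails. $\Box$

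**Proof of Theorem 5.2.** Take a smooth $F_0$ whose tail equals the leading term of (5.3) for large $u$. Then (2.3) holds with $\xi=0$, and $\phi(u)\asymp u^\delta$, $w(u)\asymp u^{\delta-1}$. Condition (5.3) says that $F\in\mathcal F_\varepsilon$ with $\varepsilon(s)=\min(1,s^{-\rho/\delta})$. Put
$$\kappa:=\delta+\rho,\qquad \tau:=\delta+\frac{\rho}{1-\alpha},\qquad t_*:=\frac{1+\kappa}{\tau}.$$
We have $t_*>1-\alpha$, and $t_*<1$ exactly when $\rho>(1-\alpha)/\alpha$.

*Upper bound.* Let $t_*<t\le1$. Fix $\eta>0$ and $\lambda_0>0$, and set $E:=\{u:d_F(u)\ge\eta\}$. This set is bounded or exceptional, so it satisfies (5.1).

The image of $[\lambda_0,2\lambda_0]$ under $\lambda\mapsto\phi(\lambda n)$ is covered by $O(n^\kappa)$ intervals $[s,s+\varepsilon(s)]$ with $\varepsilon(s)\asymp n^{-\rho}$. By Lemma 6.1 b), each meets $\phi(E)$ in content $O(n^{-t\rho/(1-\alpha)})$. The inverse map is Lipschitz with constant $O(n^{-\delta})$. Hence
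$$\mathcal H^t_\infty\{\lambda\in[\lambda_0,2\lambda_0]:\lambda n\in E\}=O(n^{\kappa-t\tau}).$$
This is summable in $n$. So the set of $\lambda\in[\lambda_0,2\lambda_0]$ with $\lambda n\in E$ infinitely often has content 0. Taking a countable union over $\eta$ and $\lambda_0$, and letting $t\downarrow t_*$, gives $\dim_HL_F\le t_*$.

*Construction.* For $j\ge2$ let $r_j$ be independent and uniform on the cells $[j^{1/\kappa},(j+1)^{1/\kappa})$. A cell near $u$ has length of order $u^{1-\kappa}$. For fixed $\lambda,b>0$ let $\Omega:=\bigcup_n[\lambda n,\lambda n+bn^{-\kappa}]$. Then, for some $n_0$,
$$\sum_j\mathbf P\{r_j\in\Omega\}\ge C^{-1}\sum_{n\ge n_0}n^{-\kappa}n^{\kappa-1}=\infty .$$
By the second Borel–Cantelli lemma and Fubini's theorem, we can fix the $r_j$ so that, for almost every $\lambda>0$ and every $b>0$,
$$|\lambda-r_j/n|\le bn^{-1-\kappa}\quad\text{for pairs }(j,n)\text{ with arbitrarily large }n. \tag{6.11}$$

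Let $E:=\bigcup_j[r_j-r_j^{1-\tau},r_j+r_j^{1-\tau}]$, a closed threshold set. Under $\phi$, the $j$th cell has length of order $r_j^{-\rho}\asymp\varepsilon(\phi(r_j))$. The $j$th interval of $E$ has image of the smaller order $r_j^{-\rho/(1-\alpha)}$. So $[s,s+\varepsilon(s)]$ meets boundedly many of these images, each of capacity $O(\varepsilon(s))$. By Theorem 5.1 a), $E$ is exceptional for a smooth $F$ satisfying (5.3). For this $F$, $L_F$ contains every $\lambda$ with $\lambda n\in E$ infinitely often.

Given $\lambda_0>0$, let $b_0:=\min\{\lambda_0^{1-\tau},(2\lambda_0)^{1-\tau}\}$. Then
$$r_j/n\in[\lambda_0,2\lambda_0]\ \text{ and }\ |\lambda-r_j/n|\le b_0n^{-\tau}\quad\Longrightarrow\quad\lambda n\in E. \tag{6.12}$$
If $\tau\le1+\kappa$, then (6.11) and (6.12) prove part a).

If $\tau>1+\kappa$, we use the mass transference principle (Jaffard (2000), Beresnevich and Velani (2006)) in the following form. *Let $x_i\in[1,2]$, $0<\varrho_i\to0$ and $0<t<1$. If almost every point of $[1,2]$ is within $\varrho_i^t$ of $x_i$ for infinitely many $i$, then the set of points within $\varrho_i$ of $x_i$ for infinitely many $i$ has Hausdorff dimension at least $t$.*

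Take $\lambda_0=1$, the centres $r_j/n\in[1,2]$, the radii $b_0n^{-\tau}$, and $t=t_*$. Each $n$ gives finitely many centres, so the radii tend to 0. The covering hypothesis is (6.11) with $b=b_0^{t_*}$. Now (6.12) gives $\dim_HL_F\ge t_*$. $\Box$

**Details for Example 2.** The $j$th interval has capacity $\theta_0/j$, where $\theta_0:=b/\Gamma(2-\alpha)$. Subadditivity gives $\theta(E)\le\theta_0$.

Conversely, fix $\ell\le1$ and let $s$ be large. On each of the intervals contained in $[s,s+\ell]$ place the translate of the measure used after (6.1), and let $\sigma$ be their sum. Then $\sigma(\mathbb R)=\theta_0\ell+o(1)$.

For any $y$, the last of these intervals starting to the left of $y$ contributes at most 1 to $\check G\sigma(y)$. The $i$th interval before it has mass $O(e^{-s})$ and distance at least $ie^{-s}/C$ from $y$, where $i\le C\ell e^s$. Summing gives $\check G\sigma\le1+C\ell^\alpha$. By (6.1), $\theta(E)\ge\theta_0/(1+C\ell^\alpha)$, and we let $\ell\downarrow0$. $\Box$

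**Details for Example 3.** Here (5.3) holds with $\rho=1-\delta$. In the variable $u$, the range of integration in (6.10) has length tending to $1/\delta>1$. It therefore contains at least one and boundedly many integers, each of $\mu$-mass of order $u^{\delta-1}$. The nearest one determines the order of $N$:
$$N(\phi(u))\asymp u^{-(1-\delta)\alpha}\,(\lfloor u\rfloor+1-u)^{\alpha-1}.$$
Now (6.5) and (6.10) give (5.4). $\Box$
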